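# The Cost of Enforced Residual Norm Reduction in Broyden's Method for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit steps, and barring breakdown, Broyden's method solves $n$ linear equations in at most $2n$ steps. We determine how long it can stagnate when the steps are damped to keep the residual norm from increasing. We assume that the step lengths lie in $[0,1]$ and secure a fixed fraction of the best available reduction, and that the iteration matrix is updated after every trial and stays nonsingular. Fix $n\ge2$ and a bound $\sigma$ on the initial relative matrix error, and let $k$ be the condition number of the system. The worst-case number of steps needed to halve the residual norm is $O(\log k)$ if $\sigma<\frac12$, and is of exact order $k^{2/3}$ if $\sigma\ge\frac12$. The proof rests on a bound for the sum of the norms of the matrix corrections, in place of the classical bound for the sum of their squares.

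## 1. Introduction

We consider Broyden's method [3] applied to the linear system

$$f(x)\equiv A(x-x^*)=0, \tag{1.1}$$

where $A$ is a real nonsingular matrix of order $n\ge2$. Vector norms are Euclidean and matrix norms are spectral, and we write $k=\|A\|\|A^{-1}\|$. Given an approximate solution $x_i$, with residual $f_i=f(x_i)$, and an approximation $B_i$ to $A$, the method computes

$$p_i=-B_i^{-1}f_i,\qquad x_{i+1}=x_i+t_ip_i, \tag{1.2}$$

$$B_{i+1}=B_i+(Ap_i-B_ip_i)p_i^T/p_i^Tp_i. \tag{1.3}$$

The update does not depend on the step length $t_i$. We carry it out even if $t_i=0$, since $Ap_i=f(x_i+p_i)-f_i$ is known from the trial of the unit step. Rejected trials are used in the same way in Powell's hybrid method [11].

Following Broyden [4], we measure the errors by

$$e_i=x_i-x^*,\qquad \varepsilon_i=\|e_i\|,\qquad E_i=A^{-1}B_i-I.$$

Throughout, $\sigma$ is an upper bound for $\|E_0\|$ and $\phi$ is the Frobenius norm of $E_0$, so that $\phi^2\le n\sigma^2$. We assume that every $B_i$ is nonsingular, which is automatic if $\sigma<1$. If the solution is reached, the iteration stops and later residuals are taken to be zero.

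For $t_i=1$ and $\sigma<1$, Broyden proved that $\varepsilon_r\le(K/r^{1/2})^r\varepsilon_0$ with $K=\phi/(1-\sigma)$, a bound in which $k$ does not appear. In the last section of [4] he pointed out that choosing $t_i$ to reduce $\|f\|$ can hinder convergence when $k$ is large, even though $B_i$ is a reasonable approximation to $A$. He did not estimate the delay, and our purpose is to do so.

Let $0<\theta\le1$. We call the step lengths *$\theta$-admissible* if, for every $i$,

$$0\le t_i\le1,\qquad \|f_i\|^2-\|f_{i+1}\|^2\ge\theta\max_{0\le t\le1}\left(\|f_i\|^2-\|f_i+tAp_i\|^2\right). \tag{1.4}$$

Minimisation over $[0,1]$ is the case $\theta=1$. Repeated halving from $t=1$, with Armijo's test on $\|f\|^2$ and test constant $\theta\le\frac12$, is also $\theta$-admissible, provided that we put $t_i=0$ when $p_i$ is not a descent direction.

Most of the quantitative theory since [4] concerns unit steps. It includes the global theorem of Moré and Trangenstein [10], Gay's proof of termination in $2n$ steps [6], and the explicit local rates of Lin, Ye and Zhang [9]. The work closest to ours is that of Griewank [7], who proved convergence with a suitable line search, and of Deuflhard, Freund and Walter [5], who argued that this update calls for a different search principle from minimising the residual. The recent global bounds for the BFGS method [8], [12] concern another update and a search on a convex objective. For the present question, the best estimate known to us is the bound of order $k^2$ steps that follows from Broyden's own argument (Section 2).

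We show that the correct exponent is $2/3$. Section 2 disposes of the case $\sigma<\frac12$, where the delay is at most logarithmic in $k$. In Section 3 we bound the sum of the norms of the matrix corrections in terms of $n$ and $\sum|t_i|$. In Section 4 we deduce that, for fixed $n$, $\sigma$ and $\theta$, every admissible rule halves the residual norm in $O(k^{2/3})$ steps. In Section 5 we give a system of order two, with $\|E_0\|=\frac12$, on which every admissible rule needs this order of steps, although three unit steps solve it exactly.

## 2. General Step Lengths

Let $z_i=e_i+p_i$ be the error at the trial point $x_i+p_i$. Since $(I+E_i)p_i=-e_i$, we have $z_i=-E_ip_i$. We define

$$u_i=\frac{p_i}{\|p_i\|},\quad v_i=\frac{z_i}{\|p_i\|},\quad \nu_i=\|v_i\|,\quad \gamma_i=1-u_i^Tv_i,\quad Q_i=I-u_iu_i^T.$$

Eq. (1.3) then becomes

$$E_{i+1}=E_iQ_i=E_i+v_iu_i^T. \tag{2.1}$$

Thus $\nu_i=\|E_{i+1}-E_i\|$, and the squared Frobenius norm of the matrix error falls by $\nu_i^2$ at step $i$. As in [4], it follows that

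$$\|E_i\|\le\sigma,\qquad \sum_i\nu_i^2\le\phi^2. \tag{2.2}$$

If $\nu_i\le1/(3k)$, then $\|z_i\|\le\nu_i\varepsilon_i/(1-\nu_i)\le\varepsilon_i/(2k)$, and the unit step halves the residual norm. By (2.2) this fails at no more than $9k^2\phi^2$ steps, which is the estimate mentioned above.

We need some elementary identities in which $t_i$ does not appear.

LEMMA 1. *Let $w_i=E_ie_i$. For arbitrary step lengths,*

$$(I+E_{i+1})z_{i+1}=E_{i+1}z_i, \tag{2.3}$$

$$w_i=(I+E_i)z_i,\qquad w_i-w_{i+1}=\gamma_iz_i. \tag{2.4}$$

*Proof.* We have $w_i=E_i(z_i-p_i)=(I+E_i)z_i$. Since $E_{i+1}p_i=0$ and $e_{i+1}-z_i$ is a multiple of $p_i$, we also have $w_{i+1}=E_{i+1}z_i$. This gives (2.3). By (2.1), $w_{i+1}=E_iz_i+(u_i^Tv_i)z_i$, which completes the proof.

THEOREM 1. *Let $\sigma<\frac12$ and $q=\sigma/(1-\sigma)$. If the step lengths are $\theta$-admissible, then for all $m,j\ge1$,*

$$\|f_{m+j}\|^2\le\left[(1-\theta)^j+k^2q^{2m}\right]\|f_0\|^2.$$

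*Proof.* Since $\|(I+E_i)^{-1}E_i\|\le q$, Lemma 1 gives $\|z_i\|\le q^{i+1}\varepsilon_0$. Hence $\|Az_i\|\le kq^m\|f_0\|$ for $i\ge m$. Taking $t=1$ in (1.4) gives

$$\|f_{i+1}\|^2\le(1-\theta)\|f_i\|^2+\theta\|Az_i\|^2.$$

As $\|f_m\|\le\|f_0\|$, the result follows by induction on $j$.

When $\sigma\ge\frac12$ the trial errors need not contract, and a different argument is required.

## 3. The Sum of the Matrix Corrections

Inequality (2.2) leaves room for $\nu_0+\cdots+\nu_{r-1}$ to be of order $r^{1/2}$. We shall show that this cannot happen while the sum of the step lengths stays bounded. The proof uses a bounded function of a pair of quadratic forms, which we describe first.

Let $X$ and $Y$ be nonnegative quadratic forms on a real space $V$ of dimension at most $n$. Let ind denote the number of negative eigenvalues of a form, let $\psi(s)=1+(1-s)^{1/2}-s^{1/2}$, and define

$$\Theta(X,Y)=\int_0^1\operatorname{ind}[(1-s)X-sY]\,|\psi'(s)|\,ds.$$

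It follows from the definition that $\Theta$ does not increase if $X$ is increased, if $Y$ is decreased, or if both are composed with the same linear map. Composition with an invertible map leaves it unchanged.

By simultaneous diagonalisation there are independent linear functionals $\xi_l$, and numbers $\lambda_l\in[0,1]$, such that

$$X=\sum\lambda_l\xi_l^2,\qquad Y=\sum(1-\lambda_l)\xi_l^2. \tag{3.1}$$

Then $\Theta(X,Y)=\sum\psi(\lambda_l)$, so that $0\le\Theta\le2n$. Replacing $(X,Y)$ by $(\rho X,Y/\rho)$ adds $2\log\rho$ to each $\log[\lambda_l/(1-\lambda_l)]$. Since $\lambda(1-\lambda)|\psi'(\lambda)|\le\frac12$, we obtain

$$\Theta(\rho X,Y/\rho)\ge\Theta(X,Y)-n\log\rho,\qquad\rho\ge1. \tag{3.2}$$

We write $\Lambda=\operatorname{diag}(\lambda_l)$ and $m_l=2\min(\lambda_l,1-\lambda_l)^{1/2}$.

LEMMA 2. *If $\Lambda+\zeta\zeta^T\le I$ and $\Delta>\operatorname{tr}\psi(\Lambda)-\operatorname{tr}\psi(\Lambda+\zeta\zeta^T)$, then*

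$$\sum_l\zeta_l^2/(m_l+\Delta)\le\Delta.$$

*Proof.* The square root preserves the order of positive semidefinite matrices [1, Chapter V]. Hence

$$P=(\Lambda+\zeta\zeta^T)^{1/2}-\Lambda^{1/2},\qquad R=(I-\Lambda)^{1/2}-(I-\Lambda-\zeta\zeta^T)^{1/2}$$

are positive semidefinite, and $\operatorname{tr}(P+R)<\Delta$. In particular, $P^2\le\Delta P$. The diagonal elements of $(\Lambda^{1/2}+P)^2$ and $((I-\Lambda)^{1/2}-R)^2$ give

$$\zeta_l^2=2\lambda_l^{1/2}P_{ll}+(P^2)_{ll}\le(2\lambda_l^{1/2}+\Delta)P_{ll},$$

$$\zeta_l^2=2(1-\lambda_l)^{1/2}R_{ll}-(R^2)_{ll}\le2(1-\lambda_l)^{1/2}R_{ll}.$$

Thus $\zeta_l^2\le(m_l+\Delta)(P_{ll}+R_{ll})$, and summation proves the lemma.

LEMMA 3. *Let $X,Y,X_+,Y_+$ be nonnegative quadratic forms on $V$, let $g$ be a linear functional, and let $F$ be a linear map of $V$ into itself. Let $\omega\in V$ and $c>X(\omega)+Y(\omega)$. Suppose that, for all $a\in V$ and all real $\tau$,*

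$$X_+(a)\ge X(a)+g(a)^2,\qquad Y_+(a)\le Y(a)-g(a)^2, \tag{3.3a}$$

$$X_+(a)\ge X(Fa+\tau\omega)-c\tau^2,\qquad Y_+(a)\le Y(Fa+\tau\omega)+c\tau^2. \tag{3.3b}$$

*Then*

$$|g(\omega)|\le(10c)^{1/2}\,[\Theta(X,Y)-\Theta(X_+,Y_+)].$$

*Proof.* The difference in brackets is nonnegative by (3.3a). Let $\Delta$ be any larger number. We use the representation (3.1) and put $h_l=\xi_l(\omega)$, so that $h^Th<c$.

Since $g^2\le Y$, we may write $g=\sum\zeta_l\xi_l$, where $\Lambda+\zeta\zeta^T\le I$. By (3.3a), $\Theta(X_+,Y_+)\le\operatorname{tr}\psi(\Lambda+\zeta\zeta^T)$, and Lemma 2 gives

$$\sum\zeta_l^2/(m_l+\Delta)\le\Delta. \tag{3.4}$$

Next define

$$X'(a)=\max_\tau[X(a+\tau\omega)-c\tau^2],\qquad Y'(a)=\min_\tau[Y(a+\tau\omega)+c\tau^2].$$

By (3.3b), $\Theta(X_+,Y_+)\le\Theta(X'\circ F,Y'\circ F)\le\Theta(X',Y')$. In the coordinates $\xi_l$ the matrices of $X'$ and $Y'$ are

$$\Lambda+\frac{\Lambda hh^T\Lambda}{c-h^T\Lambda h},\qquad I-\Lambda-\frac{(I-\Lambda)hh^T(I-\Lambda)}{c+h^T(I-\Lambda)h}. \tag{3.5}$$

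Put $D=[\Lambda(I-\Lambda)]^{1/2}$ and $\Lambda'=\Lambda+Dhh^TD/c$. If $0<\Lambda<I$, the Sherman–Morrison formula shows that the positive definite matrices (3.5) equal $D(I-\Lambda')^{-1}D$ and $D\Lambda'^{-1}D$. Hence

$$\Lambda'\le I,\qquad\Theta(X',Y')=\operatorname{tr}\psi(\Lambda').$$

These two statements extend to $0\le\Lambda\le I$ by continuity, since the sum of the matrices (3.5) is always at least $\frac12I$. We may therefore apply Lemma 2 to the vector $Dh/c^{1/2}$. As $m_l^2\le8\lambda_l(1-\lambda_l)$, it gives

$$\sum h_l^2m_l^2/(m_l+\Delta)\le8c\Delta.$$

Now $m_l+\Delta\le m_l^2/(m_l+\Delta)+2\Delta$, so that

$$\sum h_l^2(m_l+\Delta)\le10c\Delta. \tag{3.6}$$

Cauchy's inequality, with (3.4) and (3.6), yields $g(\omega)^2=(\zeta^Th)^2\le10c\Delta^2$, and the lemma follows.

THEOREM 2. *Let $\nu<1$, and suppose that $\nu_i\le\nu$ throughout some run of consecutive steps. Then, for arbitrary real step lengths,*

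$$\sum\|E_{i+1}-E_i\|\le C_0n\Big(1+\sum|t_i|\Big), \tag{3.7}$$

*where both sums are taken over the run and $C_0$ depends only on $\sigma$ and $\nu$.*

*Proof.* Number the steps of the run $0,\dots,r-1$, and put

$$\eta_i=6(1+\sigma)^2|t_i|/(1-\nu).$$

At most $6\sum\eta_i$ steps have $\eta_i>\frac16$. Each contributes less than one to the left side of (3.7), and removing them leaves at most $1+6\sum\eta_i$ shorter runs. It therefore suffices to treat the case in which every $\eta_i\le\frac16$.

Let $V_i$ be the orthogonal complement of $e_i$, and define

$$L_i(a,b)=\|b+E_i^T(b-a)\|^2.$$

We shall construct nonnegative forms $X_i,Y_i$ on $V_i$, for $0\le i\le r$, such that

$$X_i(b)-X_i(a)\le L_i(a,b),\qquad Y_i(a)-Y_i(b)\le L_i(a,b),\qquad a,b\in V_i. \tag{3.8}$$

These are dissipation inequalities in the sense of Willems [13]. We then apply Lemma 3 at each step.

(a) *A single step.* We omit the subscript $i$ and put

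$$M(a,b)=\|Q[b+E^T(b-a)]\|^2,\qquad\alpha=u^Ta,\qquad\beta=u^Tb.$$

Since $Eu=-v$ and $v-u=e/\|p\|$, we have $u^T[b+E^T(b-a)]=\alpha$ for $a,b\in V_i$. This and (2.1) give

$$L_i=M+\alpha^2\ \text{ for }a,b\in V_i,\qquad L_{i+1}=M+\beta^2\ \text{ for all }a,b. \tag{3.9}$$

Let $J=I+\kappa uu^T$, where $\kappa=t/(\gamma-t)$. Since $\gamma\ge1-\nu$ and $|t|\le(1-\nu)/2$, we have $3(1+\sigma)^2|\kappa|\le\eta$. From $u^Te_{i+1}=(t-\gamma)\|p\|$ we obtain $Je_{i+1}=e_i$. Thus $J$, being symmetric and nonsingular, maps $V_i$ onto $V_{i+1}$.

Replacing $a$ by $Ja$ changes $M^{1/2}$ by at most $\sigma|\kappa\alpha|$, and replacing $b$ by $Jb$ changes it by at most $\sigma|\kappa\beta|$. Moreover,

$$L_{i+1}(Ja,Jb)=M(Ja,Jb)+(1+\kappa)^2\beta^2.$$

On squaring, and using $(3+2\sigma+2\sigma^2)|\kappa|\le\eta$, we find that

$$|L_{i+1}(Ja,Jb)-M(a,b)-\beta^2|\le\eta\,[M(a,b)+\alpha^2+\beta^2], \tag{3.10a}$$

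$$M(a,b)\le2M(Ja,b)+\eta\alpha^2, \tag{3.10b}$$

$$L_{i+1}(Ja,Jb)\le2M(Ja,b)+(1+\eta)\beta^2. \tag{3.10c}$$

(b) *The forms.* Starting from $X_0=0$ and $Y_r=0$, define, for $a\in V_i$,

$$X_{i+1}(Ja)=(1-2\eta)X_i(a)+(1-\eta)\alpha^2, \tag{3.11a}$$

$$(1+2\eta)Y_i(a)=Y_{i+1}(Ja)+(1+\eta)\alpha^2. \tag{3.11b}$$

If $X_i$ satisfies (3.8), then by (3.9) and (3.10a),

$$X_{i+1}(Jb)-X_{i+1}(Ja)\le(1-2\eta)M(a,b)+(1-\eta)\beta^2-\eta\alpha^2\le L_{i+1}(Ja,Jb).$$

If $Y_{i+1}$ satisfies (3.8), then similarly

$$(1+2\eta)[Y_i(a)-Y_i(b)]\le(1+\eta)M(a,b)+(1+2\eta)\alpha^2\le(1+2\eta)L_i(a,b).$$

Thus (3.8) holds for all $i$, by forward and backward induction respectively.

(c) *Application of Lemma 3.* Let $\rho=1+3\eta$, and define on $V_i$

$$X_+=\rho X_{i+1}\circ J,\qquad Y_+=\rho^{-1}Y_{i+1}\circ J.$$

Since $\eta\le\frac16$, Eqs. (3.11) give

$$X_+(a)\ge X_i(a)+(1+\eta)\alpha^2,\qquad Y_+(a)\le Y_i(a)-\tfrac14\alpha^2.$$

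Hence (3.3a) holds with $g(a)=\frac12u^Ta$. From (3.8)–(3.11) we also have, for $a,b\in V_i$,

$$X_i(b)\le X_i(a)+\alpha^2+M(a,b)\le X_+(a)+2M(Ja,b), \tag{3.12a}$$

$$\rho Y_+(a)\le Y_{i+1}(Jb)+L_{i+1}(Ja,Jb)\le(1+2\eta)Y_i(b)+2M(Ja,b). \tag{3.12b}$$

Let $F=(I+E^T)^{-1}QE^TJ$. Since $e^T(I+E^T)^{-1}Q=-p^TQ=0$, the range of $F$ lies in $V_i$. If $\omega\in V_i$ is a unit vector and $b=Fa+\tau\omega$, then

$$M(Ja,b)=\tau^2\|Q(I+E^T)\omega\|^2\le(1+\sigma)^2\tau^2.$$

Inequalities (3.12) therefore give (3.3b) with $c=2(1+\sigma)^2$. Finally, putting $a=0$ in the first inequality (3.8) and $b=0$ in the second gives

$$X_i(\omega)+Y_i(\omega)\le(1+\sigma)^2+\sigma^2<c.$$

Let $d_i=\|Q_ie_i\|/\varepsilon_i$ be the sine of the angle between $p_i$ and $e_i$. We can choose $\omega$ so that $u^T\omega=d_i$. Lemma 3 and (3.2) then yield

$$d_i\le9(1+\sigma)\,[\Theta(X_i,Y_i)-\Theta(X_{i+1},Y_{i+1})+3n\eta_i],$$

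and consequently

$$\sum d_i\le9(1+\sigma)\,n\Big(2+3\sum\eta_i\Big). \tag{3.13}$$

(d) *Conclusion.* We have $Q_ie_{i+1}=Q_ie_i$ and $\varepsilon_i=\|Je_{i+1}\|\le2\varepsilon_{i+1}$. Resolving $u_{i+1}$ along and perpendicular to $e_{i+1}$, we obtain

$$\nu_{i+1}=\|E_iQ_iu_{i+1}\|\le\sigma(2d_i+d_{i+1}),\qquad0\le i\le r-2.$$

Thus $\sum\nu_i\le1+3\sigma\sum d_i$, and (3.13) proves the theorem.

COROLLARY. *If $\sigma<1$, then (3.7) holds for every run of steps, with $C_0$ depending only on $\sigma$.*

*Proof.* We have $\nu_i=\|E_iu_i\|\le\sigma$.

## 4. Convergence of the Damped Method

Theorem 2 controls the average size of the trial errors. We must also exclude isolated large values, and the next lemma does this. It is an analogue of the pointwise inequalities for exponential sums of Borwein and Erdélyi [2], and likewise exploits invariance under translation, which here is only approximate.

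LEMMA 4. *Consider $2\ell-1$ consecutive steps of arbitrary lengths, numbered $0,\dots,2\ell-2$. If $\sum_j\|z_j\|\le S$, and $8\ell S\le\|p_j\|$ for each of these steps, then*

$$\|z_{\ell-1}\|\le(2n+1)S/\ell.$$

*Proof.* Let $F=(I+E_0)^{-1}E_0$, so that $I-F=(I+E_0)^{-1}$. Eqs. (2.1) and (2.3) give

$$Fz_j=z_{j+1}+(I-F)\sum_{m=0}^j\kappa_{mj}z_m,\qquad\kappa_{mj}=p_m^T(z_{j+1}-z_j)/\|p_m\|^2. \tag{4.1}$$

Put $\kappa_j=\max_{m\le j}|\kappa_{mj}|$ and $\kappa=\sum_{j=0}^{2\ell-3}\kappa_j$. By hypothesis, $\kappa\le1/(4\ell)$.

Choose a unit vector $a$ with $a^Tz_{\ell-1}=\|z_{\ell-1}\|$, and define

$$h_{s,j}=a^TF^sz_j,\qquad R_s=\sum_{j=0}^{2\ell-2-s}|h_{s,j}|,\qquad0\le s\le\ell-1.$$

By (4.1),

$$|h_{s+1,j}-h_{s,j+1}|\le\kappa_j(R_s+R_{s+1}),\qquad0\le j\le2\ell-3-s. \tag{4.2}$$

Summation over $j$ gives $(1-\kappa)R_{s+1}\le(1+\kappa)R_s$. Since $R_0\le S$, it follows that

$$R_s\le\Big(1+\frac2{3\ell}\Big)^sS\le2S.$$

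Summing (4.2) along the line $s+j=\ell-2$ now gives

$$h_{s,\ell-1-s}\ge\|z_{\ell-1}\|-4S\kappa\ge\|z_{\ell-1}\|-S/\ell.$$

Consider the matrix of order $\ell$ with elements $h_{s,\ell-1-j}$, $0\le s,j\le\ell-1$. Its trace is at least $\ell\|z_{\ell-1}\|-S$. Its rank is at most $n$, and its absolute row sums, and hence the moduli of its eigenvalues, are at most $2S$. The trace is therefore at most $2nS$, and the lemma is proved.

THEOREM 3. *There is a constant $C$, depending only on $\sigma$, with the following property. If the step lengths are $\theta$-admissible, the matrices $B_i$ are nonsingular, and $T=\lceil Cnk^{2/3}\rceil$, then*

$$\|f_r\|^2\le(1-\theta/2)^{\lfloor r/T\rfloor-16\phi^2}\,\|f_0\|^2,\qquad r\ge0. \tag{4.3}$$

*Proof.* Divide the iteration into runs of $T$ steps. By (2.2), at most $16\phi^2$ of these contain a step with $\nu_i>\frac14$. It suffices to show that each of the others multiplies $\|f\|^2$ by at most $1-\theta/2$.

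Consider such a run, numbered $0,\dots,T-1$. By scaling we may assume that $\|A^{-1}\|=1$, $\|A\|=k$ and $\|f_0\|=1$, so that $\varepsilon_0\le1$. We suppose that $\|f_T\|^2>1-\theta/2$ and derive a bound for $T$.

Put $\delta_i^2=(\|f_i\|^2-\|f_{i+1}\|^2)/\theta$, with $\delta_i\ge0$. Then $\sum\delta_i^2\le\frac12$. Let $\bar f_i$ be the point of least norm on the segment joining $f_i$ to $Az_i$. By (1.4),

$$\|\bar f_i\|^2\ge\|f_i\|^2-\delta_i^2\ge1-\sum_{j\le i}\delta_j^2\ge\tfrac12.$$

Every point $y$ of the segment satisfies $\bar f_i^Ty\ge\|\bar f_i\|^2$, and hence $\|y-\bar f_i\|^2\le\|y\|^2-\|\bar f_i\|^2$. Thus both $f_i$ and $f_{i+1}$ lie within $\delta_i$ of $\bar f_i$, so that

$$\|\bar f_i-\bar f_{i-1}\|\le\delta_i+\delta_{i-1}. \tag{4.4}$$

Taking $y=Az_i$, and using (2.4) with $\gamma_i\ge\frac34$, we also obtain

$$\bar f_i^TA(w_i-w_{i+1})\ge\tfrac38. \tag{4.5}$$

Since $\nu_i\le\frac14$, we have $\frac45\varepsilon_i\le\|p_i\|\le\frac43\varepsilon_i$ and $\|z_i\|\le\frac13\varepsilon_i$. As $e_{i+1}=(1-t_i)e_i+t_iz_i$ and $0\le t_i\le1$, it follows that

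$$\varepsilon_{i+1}\le(1-\tfrac23t_i)\varepsilon_i. \tag{4.6}$$

Fix one of the numbers $\mu=1,\frac12,\frac14,\dots$, and consider the steps for which $\mu/2<\varepsilon_i\le\mu$. Let their number be $T_\mu$, and suppose that $T_\mu>0$. By (4.6) these steps are consecutive and their lengths $t_i$ sum to at most $1+\frac32\log2$. Theorem 2, with $\nu=\frac14$, shows that over these steps

$$\sum\|z_i\|\le C_1n\mu, \tag{4.7}$$

where $C_1\ge1$ depends only on $\sigma$. We also have $\|p_i\|\ge2\mu/5$ and $k\mu\ge\|f_i\|\ge\frac12$. Put

$$\ell=\lceil(k\mu)^{1/3}\rceil\le3(k\mu)^{1/3},\qquad N=\lfloor T_\mu/(4\ell)\rfloor,\qquad\Gamma=60(1+\sigma)C_1.$$

We claim that $N<\Gamma n\ell$. Suppose not, and take $N$ disjoint blocks of $4\ell$ consecutive steps. A nonnegative quantity exceeds three times its mean on fewer than a third of the blocks. There is therefore a block on which both

$$S\equiv\sum\|z_i\|\le\frac{3C_1\mu}{\Gamma\ell}\qquad\text{and}\qquad\sum\delta_i^2\le\frac3{2\Gamma n\ell}. \tag{4.8}$$

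Renumber its steps $1,\dots,4\ell$. Since $8\ell S\le2\mu/5$, Lemma 4 gives $\|z_i\|\le3nS/\ell$ for $\ell<i\le3\ell$. Hence

$$\sum_{i=\ell+1}^{3\ell}\|z_i\|^2\le3nS^2/\ell. \tag{4.9}$$

We now multiply (4.5) by the weights $\chi_i=\max(0,1-|i-2\ell|/\ell)$, whose sum is $\ell$, and sum by parts. Using (4.4) and $\|Aw_i\|\le(1+\sigma)k\|z_i\|$, we obtain

$$\tfrac38\ell\le\sum_{i=\ell+1}^{3\ell}(\chi_i\bar f_i-\chi_{i-1}\bar f_{i-1})^TAw_i\le(1+\sigma)k\sum_{i=\ell+1}^{3\ell}\Big(\frac1\ell+\delta_i+\delta_{i-1}\Big)\|z_i\|.$$

By Cauchy's inequality, (4.8) and (4.9), the last expression is at most

$$(1+\sigma)\frac{kS}\ell\left[1+(18/\Gamma)^{1/2}\right]\le\frac{6(1+\sigma)C_1k\mu}{\Gamma\ell^2}\le\frac\ell{10}.$$

This contradiction proves the claim.

It follows that $T_\mu<4\ell(N+1)\le8\Gamma n\ell^2\le72\Gamma n(k\mu)^{2/3}$. Summation over $\mu$ gives $T<216\Gamma nk^{2/3}$, so the theorem holds with $C=216\Gamma$.

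We note that $B_0$ need not be a good approximation to $A$. The theorem holds for every $\sigma$, provided that the iteration does not break down.

## 5. A Particular System

We now show that the exponent $2/3$ cannot be lowered, whichever admissible rule is used, and that the condition $\sigma<\frac12$ in Theorem 1 cannot be relaxed.

THEOREM 4. *Let $n\ge2$ and $k\ge64$. For each of the following statements there is a system with condition number $k$, and initial data with $\|E_0\|=\phi=\frac12$, for which the statement holds and three unit steps give the exact solution.*

(a) *For every $\theta$ and all $\theta$-admissible step lengths, $\|f_r\|\ge\frac12\|f_0\|$ whenever $r\le\theta k^{2/3}/256$. The same holds, with $\theta=1$, if each $t_i$ minimises the residual norm over all real $t$.*

(b) *For all real step lengths under which the residual norm never increases, $\|f_r\|\ge\frac12\|f_0\|$ whenever $r\le k^{1/2}/16$.*

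*Proof.* It suffices to take $n=2$, since we may border $A$ and $B_0$ with a unit matrix and $e_0$ with zeros. Let $G=k^{1/3}$ in case (a) and $G=k^{1/2}$ in case (b), so that $4\le G\le k/8$. Choose $\alpha\in(0,\pi/2)$ with $\sin\alpha/(2-\cos\alpha)=G/k$, and put

$$A=\begin{pmatrix}k&0\\0&1\end{pmatrix},\qquad e_0=\begin{pmatrix}0\\1\end{pmatrix},\qquad E_0=\frac12\begin{pmatrix}-\cos\alpha&\sin\alpha\\0&0\end{pmatrix}.$$

The second row of every $E_i$ is zero. Let $-\eta_i$ be the leading element of $E_i$, and write

$$Az_i=(g_i,0)^T,\qquad f_i=(\xi_i,\zeta_i)^T.$$

Lemma 1 gives

$$g_0=G,\qquad g_{i+1}=-\frac{\eta_{i+1}}{1-\eta_{i+1}}\,g_i. \tag{5.1}$$

Since $|\eta_i|\le\frac12$, we have $|g_i|\le G$. With unit steps, $p_1=z_1-z_0$ lies along the first axis. Hence $\eta_2=0$, and $e_3=z_2=0$.

For the step lengths in (a) or (b) we have $\|f_i\|\le\|f_0\|=1$ and

$$\xi_{i+1}=\xi_i+t_i(g_i-\xi_i),\qquad\zeta_{i+1}=(1-t_i)\zeta_i. \tag{5.2}$$

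We prove by induction that $\zeta_r\ge\frac12$ for $r$ in the stated range. In both cases this range satisfies $r\le k/(9G)$.

Suppose that $\zeta_i\ge\frac12$ for all $i<r$. For these $i$ we have $\|p_i\|\ge\frac12$. Thus $\nu_i\le2G/k$, and the first element of $u_i$ has modulus at most $4G/k$. By (2.1), $|\eta_{i+1}-\eta_i|\le8G^2/k^2$. Since $\eta_0\ge\frac12\cos^2\alpha\ge\frac12-2G^2/k^2$, we obtain

$$\eta_j\ge\frac12-\frac{10jG^2}{k^2},\qquad\frac{\eta_j}{1-\eta_j}\ge1-\frac{40jG^2}{k^2}>0,\qquad1\le j\le r.$$

Eq. (5.1) now gives $|g_i|\ge G(1-40r^2G^2/k^2)\ge G/2$ for $i<r$. Hence $|g_i-\xi_i|\ge G/4$, and (5.2) yields

$$|t_i|\le4|\xi_{i+1}-\xi_i|/G,\qquad\zeta_r\ge1-\sum_{i<r}|t_i|. \tag{5.3}$$

In case (b) we have $|t_i|\le8/G$ and $r\le G/16$, so that $\zeta_r\ge\frac12$.

In case (a), let $f^*=(\xi^*,\zeta^*)^T$ be the point of least norm on the line through $f_i$ and $Az_i$, and let $t^*$ be the corresponding step length. Since $\xi^*(g_i-\xi_i)=\zeta^*\zeta_i$, we have $|\xi^*|\le4/G$. Also $t^*<\frac12$, because $\|Az_i\|>\|f_i\|$.

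If the rule is admissible and $t^*\le0$, then $t_i=0$ and $\xi_{i+1}=\xi_i$. If it is admissible and $t^*>0$, then (1.4) and Pythagoras' theorem give

$$\|f_{i+1}-f^*\|^2\le(1-\theta)\|f_i-f^*\|^2.$$

This inequality also holds, with $\theta=1$, for unrestricted minimisation. The three points are collinear, so it implies

$$|\xi_{i+1}|\le(1-\theta/2)|\xi_i|+8/G.$$

Since $\xi_0=0$, it follows in every case that $|\xi_i|\le16/(\theta G)$ for $i\le r$. By (5.3), $|t_i|\le128/(\theta G^2)$. As $r\le\theta G^2/256$, we again have $\zeta_r\ge\frac12$, completing the proof.

COROLLARY. *Fix $n\ge2$, $\sigma$, $\theta$ and a $\theta$-admissible rule. Let $W(k)$ be the greatest number of steps needed to obtain $\|f_r\|<\frac12\|f_0\|$, over all systems of order $n$ and condition number $k$, and all initial data with $f_0\ne0$ and $\|E_0\|\le\sigma$ for which the $B_i$ are nonsingular. As $k\to\infty$, $W(k)=O(\log k)$ if $\sigma<\frac12$, while $W(k)$ lies between two positive multiples of $k^{2/3}$ if $\sigma\ge\frac12$.*

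*Proof.* This follows from Theorems 1, 3 and 4(a), together with $\phi^2\le n\sigma^2$.

## 6. Some Remarks on the Delay

The exponent has a simple informal explanation. Suppose that the trial residuals oscillate with an amplitude about $G$ times the current residual norm. A line search then accepts step lengths of order $G^{-2}$, so that appreciable progress takes about $G^2$ steps. The matrix corrections meanwhile have norm at least of order $G/k$, and Theorem 2 allows this to continue for only about $k/G$ steps. The two periods agree when $G=k^{1/3}$.

Theorem 4(b) shows that a delay by a power of $k$ is not peculiar to condition (1.4). No choice of step lengths avoids it, even one made with full knowledge of $A$, so long as the residual norm is never allowed to rise. In this sense the difficulty described in [4] cannot be removed by a better line search.

Two questions remain open. We have not determined the best dependence on $n$ and $\phi$ in Theorem 3. Nor does that theorem cover minimisation over all real $t$, although the lower bound does. The restriction $0\le t_i\le1$ enters through (4.6), which bounds $\sum|t_i|$, and we do not know whether steps outside this interval can lengthen the delay beyond order $k^{2/3}$.

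## References

1. R. BHATIA, *Matrix Analysis*, Springer, New York, 1997.
2. P. BORWEIN & T. ERDÉLYI, "Pointwise Remez- and Nikolskii-type inequalities for exponential sums," *Math. Ann.*, v. 316, 2000, pp. 39–60.
3. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
4. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.
5. P. DEUFLHARD, R. FREUND & A. WALTER, "Fast secant methods for the iterative solution of large nonsymmetric linear systems," *Impact Comput. Sci. Engrg.*, v. 2, 1990, pp. 244–276.
6. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
7. A. GRIEWANK, "The 'global' convergence of Broyden-like methods with a suitable line search," *J. Austral. Math. Soc. Ser. B*, v. 28, 1986, pp. 75–92.
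8. Q. JIN, R. JIANG & A. MOKHTARI, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search," arXiv:2404.16731, 2024.
9. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.
10. J. J. MORÉ & J. A. TRANGENSTEIN, "On the global convergence of Broyden's method," *Math. Comp.*, v. 30, 1976, pp. 523–540.
11. M. J. D. POWELL, "A hybrid method for nonlinear equations," in *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, Editor), Gordon and Breach, London, 1970, pp. 87–114.
12. A. RODOMANOV, "Global complexity analysis of BFGS," arXiv:2404.15051, 2024.
13. J. C. WILLEMS, "Dissipative dynamical systems. II: Linear systems with quadratic supply rates," *Arch. Rational Mech. Anal.*, v. 45, 1972, pp. 352–393.
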